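# The MMSE Under Independent Additive Noise Can Jump at Almost Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domanovitz and Khina showed that the minimum mean square error $\mathrm{MMSE}(X|Y+\lambda M)$ is continuous at $\lambda=0$ whenever $X$ has finite variance and $M$ is independent of $(X,Y)$. We determine how badly continuity can fail at positive noise levels. Already for the scalar channel $X+\lambda M$ with independent $X$ and $M$ of unit variance, the possible sets of discontinuities are exactly the meager $F_\sigma$ subsets of $(0,\infty)$. Some of these sets have full measure. After the MMSE is divided by the linear MMSE, a nonnegative function with supremum below one gives the sizes of the jumps if and only if it is upper semicontinuous and vanishes on a dense set. Moreover, every nonnegative upper semicontinuous function with supremum below one agrees with such a normalized MMSE outside a meager set. In the other direction, we construct a nonatomic singular noise for which the MMSE is continuous in $\lambda$ for every finite-variance parameter and scalar observation independent of it. Among nonatomic noises, a density is sufficient but not necessary for this property, while decay of the characteristic function is necessary but not sufficient.

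## I. Introduction

The minimum mean square error (MMSE) is commonly studied as a function of the noise level. In Gaussian noise this function is smooth [1]. For other noises even its continuity is a practical concern, since a noise level is never known exactly.

Domanovitz and Khina [2] identified a general source of continuity. They proved that the MMSE is upper semicontinuous (u.s.c.) under convergence in distribution, provided that the second moment of the parameter converges. It is continuous if, moreover, the convergence is in probability and the approximating observations are degraded versions of the limiting one. As an application, they showed that

$$\lambda\longmapsto \mathrm{MMSE}(X|Y+\lambda M)\tag{1}$$

is continuous at $\lambda=0$ for every noise $M$ independent of $(X,Y)$.

At a positive level $\lambda$, the observation $Y+\lambda'M$ need not be a degraded version of $Y+\lambda M$, even when $\lambda'>\lambda$. Discrete examples show that (1) can then have jumps, whereas a noise with a density excludes them. Two questions remain.

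- *Other noise levels.* Does independence make (1) continuous outside a countable set, or at least outside a set of measure zero?
- *Other noise laws.* If a nonatomic noise makes (1) continuous for all $(X,Y)$, must it have a density?

We answer both in the negative. Section II collects the earlier results.

Section III treats the first question for scalar $Y=X$. We prescribe the locations and the exact sizes of all the jumps. The only conditions are those forced by upper semicontinuity, together with an arbitrarily small relative margin below the linear MMSE (LMMSE). With the same margin, we prescribe the MMSE itself outside a meager set. For instance, $X$ may be recoverable without error at every rational noise level, while the MMSE is at least $99\%$ of the LMMSE outside a set of levels of measure $0.01$.

Section IV treats the second question by constructing a noise supported on a compact null set. Section V lists what is left open, and the appendices contain the technical proofs.

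### A. Notation

All random variables are real. The total variation norm of a measure is $\|\cdot\|$, and the Lebesgue measure of $E$ is $|E|$. For a law or density $\kappa$, we write $\hat\kappa$ for its characteristic function and $\kappa_\lambda$ for its image under $u\mapsto\lambda u$.

A set is *meager* if it is a countable union of nowhere dense sets, and $F_\sigma$ if it is a countable union of closed sets. For sets of noise levels, these notions refer to the topology of $(0,\infty)$.

## II. Discussion of Existing Results

For $\mathbb E X^2<\infty$, let $\mathrm{MMSE}(X|Z)=\inf_h\mathbb E(X-h(Z))^2$, where $h$ ranges over measurable functions. We use two results of [2].

**Theorem II.1** ([2, Theorem III.1]). *If $(X_n,Z_n)\to(X,Z)$ in distribution and $\mathbb EX_n^2\to\mathbb EX^2<\infty$, then*
$$\limsup_n\mathrm{MMSE}(X_n|Z_n)\le\mathrm{MMSE}(X|Z).$$

**Theorem II.2** (a case of [2, Corollary III.1]). *If $\mathbb EX^2<\infty$ and $M$ is independent of $(X,Y)$, then (1) is continuous at $\lambda=0$.*

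By Theorem II.1, the function (1) is u.s.c. By Baire's theorem, the discontinuities of a u.s.c. function form a meager $F_\sigma$ set. We measure their sizes as follows.

**Definition II.1** (curve and jump function). A *standard pair* consists of independent $X$ and $M$ with mean zero and variance one. Write
$$m(\lambda)=\mathrm{MMSE}(X|X+\lambda M),\qquad \ell(\lambda)=\frac{\lambda^2}{1+\lambda^2},$$
so that $\ell$ is the LMMSE. The *curve* of the pair is $\rho=m/\ell:(0,\infty)\to[0,1]$. Its *jump function* is
$$J_\rho(\lambda)=\rho(\lambda)-\liminf_{\lambda'\to\lambda}\rho(\lambda').$$

Since $\rho$ is u.s.c., $J_\rho$ is nonnegative and vanishes exactly at the continuity points of $m$.

**Example II.1** (a rescaling of [2, Example II.3]). For independent Rademacher variables, $\rho(1)=1$ and $\rho=0$ elsewhere. More generally, let $X$ and $M$ be discrete. Then $X+\lambda M$ determines $X$ unless $\lambda$ is a ratio of differences of atoms. Such pairs therefore have only countably many discontinuities.

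Wu and Verdú [3, Theorem 4] proved continuity in the input law when the noise has a bounded continuous density. For continuity in $\lambda$, any density suffices. This elementary fact is part (a) below. Part (b) also follows from a theorem of Bryc and Smoleński [4]. Appendix A gives short proofs.

**Lemma II.1.**

(a) *If $M$ has a density and is independent of $(X,Y)$, where $\mathbb EX^2<\infty$, then (1) is continuous on $(0,\infty)$.*

(b) *If both members of a standard pair have densities, then $\rho(\lambda)\to1$ as $\lambda\to0$ and as $\lambda\to\infty$.*

Irregular dependence on a coefficient is known for other quantities. The degrees of freedom of interference channels are discontinuous at rational gains [5]. Talagrand [6] realized u.s.c. functions as the lengths of the projections of a planar compact set.

Closest to Section III is the work of Nazarov, Peres and Shmerkin [7]. They found independent Cantor variables whose dimensions add up to more than one, although $X+\lambda M$ is singular for uncountably many $\lambda$. Rapaport [8] constructed a planar self-similar measure with singular projections and discrete slices in a topologically large set of directions. We borrow from [7] the idea of aligning large Fourier coefficients at chosen scalings. These works do not prescribe an estimation error or its set of discontinuities.

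## III. Main Results

Table I summarizes this section and the next one.

**Table I. The MMSE as a function of the level of an independent noise.**

| Result | Data | Conclusion |
|---|---|---|
| Thm. III.1 | u.s.c. $g\ge0$ with $\sup g<1$ | Some curve is at least $g$, and equals $g$ off a meager set |
| Thm. III.2 | u.s.c. $J\ge0$ with $\sup J<1$ and dense zeros | Some curve has jump function $J$ |
| Cor. III.2 | Meager $F_\sigma$ set $D$ | Some curve is discontinuous exactly on $D$ |
| Thm. IV.1 | Nonatomic noise | Density $\Rightarrow$ continuity for all inputs $\Rightarrow$ Fourier decay; both converses fail |

**Theorem III.1** (prescribed values). *Let $g:(0,\infty)\to[0,1)$ be u.s.c. with $\sup g<1$, and let $S\subset(0,\infty)$ be countable. There is a standard pair whose curve satisfies $\rho\ge g$ everywhere, with equality on $S$ and at every point outside a meager set.*

A u.s.c. function on $S$ with values in $[0,c]$ extends to such a function on $(0,\infty)$. Thus, for values at most $c<1$, upper semicontinuity is the only relation among the values of a curve at countably many levels.

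**Corollary III.1** (discontinuity almost everywhere). *For every $\varepsilon\in(0,1)$ there is a standard pair such that:*

1. *$m(\lambda)=0$ for every rational $\lambda>0$;*
2. *$m(\lambda)\ge(1-\varepsilon)\ell(\lambda)$ outside a set of measure less than $\varepsilon$;*
3. *$m$ is positive and discontinuous at almost every $\lambda>0$.*

*Proof.* Choose closed sets $F_n$ of irrationals with $|(0,\infty)\setminus F_n|<\varepsilon/n$. Apply Theorem III.1 to $g=(1-\varepsilon)\sup_n n^{-1}\mathbf 1_{F_n}$, with $S$ the positive rationals. ∎

In particular, for almost every $\lambda$ there are levels $\lambda_n\downarrow\lambda$ with $m(\lambda_n)=0<m(\lambda)$. Degradedness in [2] therefore cannot be replaced by the assumption that the approximating observations contain a larger multiple of the same independent noise.

**Theorem III.2** (prescribed jumps). *Let $J:(0,\infty)\to[0,1)$ satisfy $\sup J<1$. Then $J$ is the jump function of a standard pair if and only if it is u.s.c. and vanishes on a dense set.*

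**Corollary III.2** (sets of discontinuity). *A set $D\subset(0,\infty)$ is the set of discontinuities of $m$ for some standard pair if and only if it is a meager $F_\sigma$ set.*

*Proof.* Necessity was noted in Section II. Conversely, write $D=\bigcup_{n\ge1}F_n$ with each $F_n$ closed and nowhere dense. The function $J=\sup_n2^{-n}\mathbf 1_{F_n}$ is u.s.c. Its zero set is the complement of $D$, which is dense. Apply Theorem III.2. ∎

**Remark III.1.** The margin below one cannot simply be removed from the theorems: if $\rho=1$ at two levels, the pair is Gaussian and $\rho\equiv1$ (cf. [9]).

Indeed, $\rho(\lambda)=1$ means that $\mathbb E[\lambda X-M\,|\,X+\lambda M]=0$. Let $u_X(t)$ be the logarithmic derivative of the characteristic function of $X$, divided by $t$, and define $u_M$ likewise. Then $u_X(t)=u_M(\lambda t)$ for small $t\ne0$, and both functions tend to $-1$ at zero. Two such levels make $u_M$ invariant under a contraction. Hence $u_M=u_X=-1$ near zero, and both laws are Gaussian.

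The laws in both theorems will be Riesz products [10] over a smooth density. Let $\mathcal B$ be the class of densities with mean zero, variance one, fourth moment at most $4$, and characteristic function in $C_c^\infty(\mathbb R)$. A *smooth pair* is a standard pair with densities $f,k\in\mathcal B$. Lemma II.1 applies to every smooth pair.

There are smooth pairs with $\inf\rho$ arbitrarily close to one. To see this, square a nonzero real even function whose Fourier transform lies in $C_c^\infty$. Normalize and rescale the result to the density of a unit-variance variable $U$. Put
$$X=\sqrt{1-\varepsilon}\,G+\sqrt\varepsilon\,U,\qquad M=\sqrt{1-\varepsilon}\,G'+\sqrt\varepsilon\,U',\tag{2}$$
where $G,G'$ are standard Gaussian, $U'$ is a copy of $U$, and all four are independent. For small $\varepsilon$ this is a smooth pair. Revealing $U$ and $U'$ to the estimator shows that $\rho\ge1-\varepsilon$.

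Three lemmas lead to the theorems. The first lowers the MMSE slightly at one level and leaves it unchanged on a given compact set of other levels.

**Lemma III.1** (one modulation). *Let $(f,k)$ be a smooth pair with $m_0=m(\lambda_0)>0$. Let $0<\delta<1$, and let $K\subset(0,\infty)\setminus\{\lambda_0\}$ be compact. Put $\omega=\sqrt{m_0}/4$ and*
$$\tilde f(x)=f(x)\bigl(1+\delta\cos((\xi-\omega)x)\bigr),\qquad \tilde k(u)=k(u)\bigl(1+\delta\cos(\lambda_0\xi u)\bigr).$$
*For all sufficiently large $\xi$, the pair $(\tilde f,\tilde k)$ is smooth and satisfies:*

(a) *$\tilde\rho=\rho$ on $K$;*

(b) *$\tilde\rho\ge\rho-2\delta$ on $(0,\infty)$;*

(c) *$\tilde m(\lambda_0)\le m_0-\delta^4m_0^3/600$.*

*Moreover, $(\tilde f,\tilde k)\to(f,k)$ weakly as $\xi\to\infty$.*

The proof is in Appendix B. Repeating the modulation produces a narrow dip of a chosen depth.

**Lemma III.2** (one dip). *Let a smooth pair with curve $\rho$ be given. Let $I\subset(0,\infty)$ be an open interval containing $\lambda_0$, and let $0<a<\rho(\lambda_0)$, $0<\eta<1$ and $T>1$. Every weak neighborhood of the pair contains a smooth pair whose curve $\tilde\rho$ satisfies:*

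(a) *$\tilde\rho(\lambda_0)\le a$;*

(b) *$\tilde\rho=\rho$ on $[1/T,T]\setminus I$;*

(c) *if $\tilde\rho(\lambda)\ne\rho(\lambda)$, then $\tilde\rho(\lambda)\ge a-\eta$ when $\lambda\in I$, and $\tilde\rho(\lambda)\ge1-\eta$ when $\lambda\notin I$.*

*Proof.* Set $\delta=\eta/4$ and $\rho_0=\rho$. As long as $\rho_{j-1}(\lambda_0)>a$, perform the following step. By Lemma II.1, choose an open interval $I_j\subset I$ around $\lambda_0$ on which $\rho_{j-1}>a$. Choose also $T_j\ge T$ such that $\rho_{j-1}>1-\eta/2$ outside $[1/T_j,T_j]$. Apply Lemma III.1 with $K=[1/T_j,T_j]\setminus I_j$, and call the new curve $\rho_j$.

Each step lowers the MMSE at $\lambda_0$ by at least $\delta^4(a\ell(\lambda_0))^3/600$. The procedure therefore stops, and the final curve $\tilde\rho$ satisfies (a) and (b). Taking each frequency large keeps the pair in the given neighborhood.

If the value at $\lambda$ has changed, let $j$ be the last step that changed it. Then
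$$\tilde\rho(\lambda)=\rho_j(\lambda)\ge\rho_{j-1}(\lambda)-\eta/2.$$
Either $\lambda\in I_j$, and the right side exceeds $a-\eta$, or $\lambda\notin[1/T_j,T_j]$, and it exceeds $1-\eta\ge a-\eta$. This proves (c). ∎

The third lemma passes to the limit. Write $K_n=[1/(n+1),n+1]$.

**Lemma III.3** (limit). *Let $P_0,P_1,\dots$ be smooth pairs with curves $\rho_n$. Suppose that each $P_{n+1}$ lies in a sufficiently small weak neighborhood of $P_n$, determined by $P_0,\dots,P_n$. Then $P_n$ converges weakly to a standard pair whose curve satisfies*
$$\rho=\lim_n\rho_n\ \text{ on }(0,\infty),\qquad \rho\le\rho_n+2^{-n}\ \text{ on }K_n.\tag{3}$$

*Proof.* Measure the distance between two pairs by the sum of the Lévy distances between their marginals. There is $\varepsilon_n>0$ such that every standard pair within distance $\varepsilon_n$ of $P_n$ has curve at most $\rho_n+2^{-n}$ on $K_n$. Otherwise, some standard pairs $(X_i,M_i)$ converging to $P_n$ would violate this bound at levels $\lambda_i\to\lambda\in K_n$. Since $\rho_n$ is continuous, this would contradict Theorem II.1 applied to $(X_i,X_i+\lambda_iM_i)$.

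Require the distance from $P_{n+1}$ to $P_n$ to be at most $\min_{j\le n}2^{j-n-1}\varepsilon_j$. Then the sequence has a limit, within distance $\varepsilon_j$ of each $P_j$. The bound on the fourth moments makes the limit a standard pair. This gives the inequality in (3), and hence $\rho\le\liminf_n\rho_n$. Theorem II.1 gives $\limsup_n\rho_n\le\rho$. ∎

In the next two proofs, each new pair is taken close enough to its predecessor for Lemma III.3 to apply.

*Proof of Theorem III.1.* Enlarge $S$ to a countable dense set, and let $s_1,s_2,\dots$ list each of its points infinitely often. Put $c=\sup g$, and start from a pair (2) with $\rho_0>c$. We keep $\rho_n>g$ everywhere.

Given $\rho_{n-1}>g$, choose $a$ and $\eta>0$ such that
$$g(s_n)<a-\eta<a<\min\{\rho_{n-1}(s_n),\,g(s_n)+1/n\},\qquad 1-\eta>c.$$
Since $g$ is u.s.c., we have $g<a-\eta$ on an open interval $I\ni s_n$. Lemma III.2, with $\lambda_0=s_n$, gives a curve $\rho_n>g$ with $\rho_n(s_n)<g(s_n)+1/n$.

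By (3), the limit curve satisfies $\rho\ge g$ everywhere and $\rho=g$ on $S$. Both functions are u.s.c., so outside a meager set both are continuous. At such points they agree, because $S$ is dense. ∎

*Proof of Theorem III.2.* Since a curve $\rho$ is u.s.c., the limit inferior in Definition II.1 is its lower semicontinuous envelope. Hence $J_\rho$ is u.s.c. It vanishes at the continuity points of $\rho$, which are dense.

For the converse, put $c=\sup J$ and start from a pair (2) with $\rho_0>c$. We keep $\rho_n>J$ everywhere. Stage $n$ creates finitely many dips, in intervals on whose closures $J<2^{-n}$.

*Stage $n$.* Divide $K_n$ into finitely many closed intervals, called cells, so short that:

- each cell has length at most $2^{-n}$;
- $\rho_{n-1}$ oscillates by at most $2^{-n}$ on each cell;
- $J<2^{-j}$ on every cell that meets a dip interval of a stage $j<n$.

The last condition can be met because the open set $\{J<2^{-j}\}$ contains the compact closures of those intervals.

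For a cell $C$, put $h_C=\max_CJ$. If $h_C=0$, do nothing. Otherwise $\rho_{n-1}>h_C$ at a point where the maximum is attained, and hence on a nonempty open subinterval of $C$. Choose a zero $s_C$ of $J$ in this subinterval, and put
$$a_C=\rho_{n-1}(s_C)-h_C>0.$$
Choose $0<\eta_C<\min\{a_C,2^{-n},1-c\}$. Finally, choose an open interval $I_C\ni s_C$ whose closure lies in the interior of $C$ and in the open set $\{J<\min(a_C-\eta_C,2^{-n})\}$.

Apply Lemma III.2 to these cells one after another, with the data $s_C,I_C,a_C,\eta_C$ and $T=n+1$. By part (b), the applications do not interfere with one another on $K_n$. By part (c), the resulting curve satisfies $\rho_n>J$. It equals $\rho_{n-1}$ on $K_n\setminus\bigcup_CI_C$, and
$$\rho_n\ge\rho_{n-1}-h_C-2^{1-n}\ \text{ on }I_C,\qquad \rho_n(s_C)\le\rho_{n-1}(s_C)-h_C.\tag{4}$$
Let $\rho$ be the limit curve, and fix $x>0$.

*The jump at $x$ is at least $J(x)$.* We may assume that $J(x)>0$. For large $n$, take a cell $C\ni x$ of stage $n$. Then $h_C\ge J(x)$ and $0<|s_C-x|\le2^{-n}$. By (3) and (4),
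$$\rho(s_C)\le\rho_{n-1}(x)-J(x)+2^{1-n}.$$
Letting $n\to\infty$ gives $J_\rho(x)\ge J(x)$.

*The jump at $x$ is at most $J(x)$.* Take $N$ so large that $x$ is interior to $K_N$, and put
$$H_N=\sup\{J(y):y>0,\ |y-x|\le2^{1-N}\}.$$
Let $\lambda\in K_N$ satisfy $|\lambda-x|\le2^{-N}$. List the stages $n_1<n_2<\cdots$, from $N$ onward, at which $\lambda$ lies in a dip interval. No other stage from $N$ onward changes the value at $\lambda$.

The depth $h_C$ at stage $n_1$ is at most $H_N$. By the third condition on cells, the depth at stage $n_{i+1}$ is less than $2^{-n_i}$. Summing (4) yields
$$\rho(\lambda)\ge\rho_{N-1}(\lambda)-H_N-6\cdot2^{-N}.$$
Let $\lambda\to x$, using the continuity of $\rho_{N-1}$, and then let $N\to\infty$. Since $H_N\to J(x)$, we obtain $\liminf_{\lambda\to x}\rho(\lambda)\ge\rho(x)-J(x)$. ∎

**Remark III.2** (regularity of the examples). In both theorems the laws can be given two further properties. Number all the modulations by $j=1,2,\dots$. Each frequency may be taken above any threshold determined by the earlier choices.

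(a) *Both characteristic functions tend to zero.* Let $[-R_j,R_j]$ contain their supports after step $j$, with $R_j\uparrow\infty$, and take both frequencies of step $j$ above $2R_{j-1}$. That step changes nothing on $[-R_{j-1},R_{j-1}]$. The limits therefore have modulus at most $\delta_j$ for $R_{j-1}<|t|\le R_j$, and the amplitudes $\delta_j$ tend to zero in both proofs.

(b) *Given $\psi$ with $\psi(r)/r\to\infty$ as $r\to0$, intervals of small length $r$ have probability $O(\psi(r))$.* Choose $r_j\downarrow0$ such that $\psi(r)\ge2^jr$ for $r\le r_j$. After step $j$ the densities are at most $2^jB$, for a constant $B$. With large frequencies, their distribution functions are uniformly within $r_{j+1}$ of the limiting ones. An interval of length $r\in(r_{j+1},r_j]$ then has probability at most $2^jBr+2r\le(B+2)\psi(r)$.

Thus no modulus of continuity of this kind can replace the density in Lemma II.1(a).

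## IV. Continuity for Every Input

We now fix the noise and let the input vary.

**Definition IV.1** (safe noise). A noise $M$ is *safe* if (1) is continuous on $(0,\infty)$ for every pair $(X,Y)$ independent of $M$ with $\mathbb EX^2<\infty$.

Every noise with a density is safe, because its law moves continuously in total variation under scaling. That argument is unavailable for a nonatomic singular law $\kappa$: by Fubini's theorem, $\kappa_\lambda$ and $\kappa$ are mutually singular for almost every $\lambda$.

**Theorem IV.1** (safe noises).

(a) *There is a safe nonatomic noise supported on a compact set of measure zero.*

(b) *Let $M$ be nonatomic, and suppose that its characteristic function does not tend to zero at infinity. Then, for some $(X,Y)$ independent of $M$ with $X$ Rademacher, (1) is discontinuous on a set of positive measure.*

(c) *There is a nonatomic noise whose characteristic function tends to zero and which is not safe.*

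Part (c) follows from Corollary III.1 and Remark III.2. Part (b) is proved in Appendix D.

For part (a), let $M$ have density $k$, and define
$$\Delta_k(\lambda,\lambda')=\sup\bigl|\mathrm{MMSE}(X|Y+\lambda M)-\mathrm{MMSE}(X|Y+\lambda'M)\bigr|.$$
The supremum is over all $(X,Y)$ independent of $M$ with $0\le X\le1$. By (6) in Appendix A, $\Delta_k(\lambda,\lambda')\le\|k_\lambda-k_{\lambda'}\|_1$. The next lemma removes a fixed fraction of the support while hardly increasing $\Delta_k$.

**Lemma IV.1** (thinning). *Let $k$ be the uniform density on a compact set $E\subset[0,1]$ with $|E|>0$. Let $T>1$ and $\eta>0$. There is a compact set $E'\subset E$, with uniform density $k'$, such that:*

1. *$0<|E'|\le\frac23|E|$;*
2. *the distribution functions of $k$ and $k'$ differ by at most $\eta$;*
3. *$\Delta_{k'}\le\Delta_k+\eta$ on $[1/T,T]^2$.*

Appendix C contains the proof. The removed set is random and nearly scale invariant in law. It gives the estimator extra information, but almost the same information at all levels in $[1/T,T]$.

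*Proof of Theorem IV.1(a).* Start from $E_0=[0,1]$. Obtain $E_n$ and $k_n$ from Lemma IV.1 with $T=n+1$ and $\eta=2^{-n}$, and let $M_n$ have density $k_n$. The distribution functions converge uniformly. Hence $M_n$ converges in distribution to a nonatomic $M$, supported on the compact null set $\bigcap_nE_n$. For $n\ge j$,
$$\Delta_{k_n}\le\Delta_{k_j}+2^{-j}\quad\text{on }[1/j,j]^2.$$

Fix $(X,Y)$ with $0\le X\le1$, and let $G$ be a standard Gaussian variable independent of everything else. For $t>0$, Scheffé's lemma shows that the law of $tG+\lambda M_n$ converges in total variation to that of $tG+\lambda M$. Apply the last display to $(X,Y+tG)$, and let $n\to\infty$ using (6). For $\lambda,\lambda'\in[1/j,j]$ this gives
$$\bigl|\mathrm{MMSE}(X|Y+\lambda M+tG)-\mathrm{MMSE}(X|Y+\lambda'M+tG)\bigr|\le\Delta_{k_j}(\lambda,\lambda')+2^{-j}.\tag{5}$$
By Theorem II.2, the bound (5) also holds for $t=0$. Letting $\lambda'\to\lambda$ and then $j\to\infty$ proves continuity. Rescaling covers every bounded $X$, and (7) covers every square-integrable $X$. ∎

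## V. Discussion and Future Work

For independent noise, the results of [2] imply that the MMSE is continuous at level zero and that its discontinuities at positive levels form a meager $F_\sigma$ set. Corollary III.2 shows that nothing further can be said about this set, even for the scalar channel $X+\lambda M$. Theorem III.2 does the same for the sizes of the jumps, up to a margin below the LMMSE.

Two classification problems are not solved here. First, Theorem III.1 prescribes a curve only outside a meager set, which may have large measure. We do not know which functions are curves at every level. Second, Theorem IV.1 places the safe nonatomic noises strictly between the absolutely continuous laws and the laws with decaying characteristic function, but does not characterize them.

## Appendix A. Background and Proof of Lemma II.1

If $X$ and $X'$ take values in $[0,1]$, estimators may be restricted to $[0,1]$. Consequently,
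$$|\mathrm{MMSE}(X|Z)-\mathrm{MMSE}(X'|Z')|\le\|P_{X,Z}-P_{X',Z'}\|.\tag{6}$$
For square-integrable $X$ and $X'$, the triangle inequality gives
$$\bigl|\mathrm{MMSE}(X|Z)^{1/2}-\mathrm{MMSE}(X'|Z)^{1/2}\bigr|\le\|X-X'\|_{L^2}.\tag{7}$$
Truncating a fixed $X\in L^2$, we conclude that the MMSE converges whenever the law of $(X,Z_n)$ converges to that of $(X,Z)$ in total variation.

*Proof of Lemma II.1.* Let $k$ be the density of $M$. Part (a) follows from
$$\|P_{X,Y+\lambda M}-P_{X,Y+\lambda'M}\|\le\|k_\lambda-k_{\lambda'}\|_1$$
and the continuity of dilations in $L^1$.

For (b), as $\lambda\to\infty$,
$$\|P_{X,M+X/\lambda}-P_{X,M}\|=\mathbb E\|k(\cdot-X/\lambda)-k\|_1\to0.$$
Thus $m(\lambda)\to\mathrm{MMSE}(X|M)=1$. Also $m(\lambda)=\lambda^2\,\mathrm{MMSE}(M|X+\lambda M)$. Exchanging the roles of $X$ and $M$ therefore gives $m(\lambda)/\lambda^2\to1$ as $\lambda\to0$. ∎

We also use McDiarmid's inequality [11]. If $A$ is a function of independent random elements, and changing the $i$th element changes $A$ by at most $c_i$, then
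$$\mathbb P(|A-\mathbb EA|>t)\le2\exp\Bigl(-2t^2\Big/\sum_ic_i^2\Bigr).$$

## Appendix B. Proof of Lemma III.1

Let $\hat f$ and $\hat k$ be supported in $[-R,R]$. The modulations add shifted copies of these functions, supported respectively in
$$\bigl\{t:\bigl||t|-\xi\bigr|\le R+1\bigr\}\qquad\text{and}\qquad\bigl\{t:\bigl||t|-\lambda_0\xi\bigr|\le R\bigr\}.$$
On any fixed interval the transforms are therefore unchanged for large $\xi$. Hence the nonnegative functions $\tilde f$ and $\tilde k$ have the same masses and moments as $f$ and $k$. They belong to $\mathcal B$, and they converge weakly to $f$ and $k$.

*(a)* For $Z=X+\lambda M$,
$$\mathbb Ee^{itZ}=\hat f(t)\hat k(\lambda t),\qquad \mathbb E[Xe^{itZ}]=-i\hat f{}'(t)\hat k(\lambda t).\tag{8}$$
The modulations add three cross terms to each product. These terms can be nonzero only if, respectively,
$$\lambda R\ge\lambda_0\xi-R,\qquad \lambda(\xi-R-1)\le R,\qquad |\lambda-\lambda_0|\,\xi\le\lambda(R+1)+R.$$
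For large $\xi$, all three inequalities fail throughout $K$, so both functions in (8) are unchanged. They determine the law of $Z$ and the regression function of $X$ on $Z$. Hence they determine $m(\lambda)=1-\mathbb E\bigl[\mathbb E[X|Z]^2\bigr]$.

*(b)* The new joint density is at least $(1-\delta)^2$ times the old one. The same bound holds for the error of every estimator. Thus $\tilde\rho\ge(1-\delta)^2\rho\ge\rho-2\delta$.

*(c)* All expectations here refer to the original pair. Put
$$Z=X+\lambda_0M,\qquad h(Z)=\mathbb E[X|Z],\qquad D=X-h(Z),\qquad b=\mathbb E[D\sin\omega X].$$
We have $\mathbb E[DX]=\mathbb ED^2=m_0$ and $|\sin t-t|\le t^2$. Since $\mathbb EX^4\le4$, the Cauchy–Schwarz inequality gives
$$b\ge\omega m_0-2\omega^2\sqrt{m_0}=m_0^{3/2}/8.$$

Under the modulated law, the estimator $h(Z)+\beta\sin\xi Z$ has error $\mathbb E[W(D-\beta\sin\xi Z)^2]$, where
$$W=\bigl(1+\delta\cos(\xi X-\omega X)\bigr)\bigl(1+\delta\cos(\xi\lambda_0M)\bigr).$$
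Expand $W$, $W\sin\xi Z$ and $W\sin^2\xi Z$ in the exponentials $e^{i\xi(pX+q\lambda_0M)}$, with $p,q\in\mathbb Z$. The sums are finite, and their coefficients are bounded functions of $X$ that do not depend on $\xi$. The coefficients for $(p,q)=(0,0)$ are, respectively,
$$1,\qquad \tfrac14\delta^2\sin\omega X,\qquad \tfrac12.$$
Since $(X,M)$ has a density and $D^2$ is integrable, the Riemann–Lebesgue lemma removes all other terms as $\xi\to\infty$. The error therefore tends to
$$m_0-\tfrac12\beta\delta^2b+\tfrac12\beta^2.$$
For $\beta=\delta^2b/2$, this equals $m_0-\delta^4b^2/8\le m_0-\delta^4m_0^3/512$. Part (c) follows for large $\xi$. ∎

## Appendix C. Proof of Lemma IV.1

We combine Mandelbrot's random cutouts [12] with Maurey's sampling argument [13]. Shmerkin and Suomala [14] used cutouts to obtain continuity along parametrized families of measures. Here a single realization has to serve all inputs.

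### A. An Unnormalized MMSE

For a finite positive measure $\tau$ on $[0,1]\times\mathbb R$, with first coordinate $x$, put
$$\Psi(\tau)=\min_{0\le a\le1}\int(x-a)^2\,d\tau.$$
This functional is positively homogeneous and $1$-Lipschitz in total variation. Expanding the square also gives
$$|\Psi(\tau)-\Psi(\tau')|\le\sum_{i=0}^2\binom2i\Bigl|\int x^i\,d(\tau-\tau')\Bigr|.\tag{9}$$

For a bounded integrable $k\ge0$ and a finite positive measure $\sigma(dx,dy)$, put
$$\Phi_\lambda(k,\sigma)=\int_{\mathbb R}\Psi\bigl(k(z-y/\lambda)\,\sigma\bigr)\,dz.$$
If $k$ is the density of $M$ and $\sigma$ is the law of $(X,Y)$, this is $\mathrm{MMSE}(X|Y+\lambda M)$. The functional $\Phi_\lambda$ is positively homogeneous in $\sigma$. It is $\|k\|_1$-Lipschitz in $\sigma$, and $\|\sigma\|$-Lipschitz in $k\in L^1$.

### B. A Typical Cutout

Fix $\theta>0$ and put $L=2^{1/\theta}$. Take a Poisson process of open intervals, with centers $t$ and lengths $l$ of intensity $\theta\,l^{-2}\,dt\,dl$. Its law is invariant under translations, reflection and dilations. The number of intervals that cover a given point and have length in $[l_1,l_2]$ is Poisson with mean $\theta\log(l_2/l_1)$.

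Set $\phi_r(u)=0$ if $u$ is covered by an interval with length in $[r,Lr]$, and $\phi_r(u)=2$ otherwise. Then
$$\mathbb E\phi_r(u)=1,\qquad \mathbb E|\phi_{\lambda r}(u)-\phi_r(u)|\le4\theta|\log\lambda|.\tag{10}$$
For the inequality, note that the two ranges of lengths differ by a set of logarithmic measure at most $2|\log\lambda|$. By invariance, for every $z$,
$$\bigl(\phi_r(z-y/\lambda)\bigr)_{y\in\mathbb R}\ \overset d=\ \bigl(\phi_{\lambda r}(y)\bigr)_{y\in\mathbb R}.\tag{11}$$

**Lemma C.1.** *Given $\theta,\varepsilon>0$ and $0<h<1$, there are $r>0$ and a realization $\varphi$ of $\phi_r$ such that*
$$\Bigl|\frac1h\int_0^h\varphi(u+s)\,ds-1\Bigr|\le\varepsilon\quad\text{for all }u\in[0,1],\tag{12}$$
*and, for every finite positive measure $\tau(dx,du)$ on $[0,1]^2$,*
$$\Bigl|\frac1h\int_0^h\Psi\bigl(\varphi(u+s)\,\tau\bigr)\,ds-\mathbb E\,\Psi\bigl(\phi_r(u)\,\tau\bigr)\Bigr|\le\varepsilon\|\tau\|.\tag{13}$$

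*Proof.* Fix $N$ with $8/\sqrt N\le\varepsilon/2$. For $\mathbf u\in[0,1]^N$ and $\mathbf b\in\{0,2\}^N$, let $A(\mathbf u,\mathbf b)$ be the fraction of $s\in[0,h]$ for which $\phi_r(u_i+s)=b_i$ for all $i$. By stationarity,
$$\mathbb EA(\mathbf u,\mathbf b)=\mathbb P\bigl(\phi_r(u_i)=b_i\text{ for all }i\bigr).$$
We claim that $\sup_{\mathbf u,\mathbf b}|A-\mathbb EA|\to0$ in probability as $r\to0$.

Group the Poisson intervals by the block of length $Lr$ that contains their center. The groups are independent, and only $O(1/r)$ of them affect $\phi_r$ on $[0,2]$. Changing one group changes $A$ by at most $2NLr/h$. McDiarmid's inequality gives
$$\mathbb P(|A-\mathbb EA|>t)\le2e^{-ct^2/r}$$
for small $r$, with $c>0$ independent of $r$, $\mathbf u$ and $\mathbf b$. A union bound proves the claim for $\mathbf u$ in a grid of mesh $r^2$, which has $O(r^{-2N})$ points.

Let $Q$ count the endpoints in $[0,2]$ of intervals with length in $[r,Lr]$. Then $\mathbb EQ\le4\theta/r$. Moving every $u_i$ by at most $r^2$ changes $A$ by at most $NQr^2/h$. This bound does not depend on $\mathbf u$ and has mean $O(r)$. It therefore controls the changes in both $A$ and $\mathbb EA$, and the claim follows.

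Choose $r$ and $\varphi$ such that $\sum_{\mathbf b}|A-\mathbb EA|\le\varepsilon/4$ for all $\mathbf u$. For any function of the pattern $\mathbf b$ with values in $[0,2]$, the average over $s$ is then within $\varepsilon/2$ of the expectation. This proves (12). It also proves (13), with error $\varepsilon/2$, when $\tau$ is an average of $N$ unit point masses.

Now let $\tau$ be any probability measure, and let $\tau_N$ be the empirical measure of $N$ independent samples from it. For every fixed Borel function $w(u)$ with values in $[0,2]$, (9) shows that
$$\mathbb E|\Psi(w\tau)-\Psi(w\tau_N)|\le4/\sqrt N.$$
Replacing $\tau$ by $\tau_N$ thus changes each of the two terms in (13) by at most $4/\sqrt N$ in mean. This proves (13) for probability measures. Homogeneity gives the general case. ∎

### C. The Thinning Step

*Proof of Lemma IV.1.* Let $0<\varepsilon\le\min\{\eta/18,1/15\}$. Choose $\theta>0$ with $4\theta\log T\le\varepsilon$. Choose $h\in(0,1)$ such that $h\|k\|_\infty\le\varepsilon$ and $\|k(\cdot+s)-k\|_1\le\varepsilon$ for $0\le s\le h$. Take $r$ and $\varphi$ from Lemma C.1, and put
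$$E'=E\cap\{\varphi=2\}.$$
This set is compact, since only open intervals were removed.

Let $w=k\mathbf 1_{(-\infty,t]}$, so that $\|w(\cdot+s)-w\|_1\le2\varepsilon$ for $0\le s\le h$. In the identity
$$\int w\varphi=\frac1h\int_0^h\!\!\int w(u+s)\varphi(u+s)\,du\,ds,$$
replacing $w(u+s)$ by $w(u)$ costs at most $4\varepsilon$. By (12), $|\int w\varphi-\int w|\le5\varepsilon$ for every $t$.

In particular, $\int k\varphi=2|E'|/|E|$ is within $5\varepsilon$ of one. This proves assertion 1 and gives $\|k'-k\varphi\|_1\le5\varepsilon$. The two distribution functions therefore differ by at most $10\varepsilon$, which proves assertion 2.

Next, let $\sigma$ be a probability measure on $[0,1]\times\mathbb R$. Translating $z$ gives
$$\Phi_\lambda(k\varphi,\sigma)=\int\frac1h\int_0^h\Psi\bigl(k(z+s-y/\lambda)\,\varphi(z+s-y/\lambda)\,\sigma\bigr)\,ds\,dz.$$
Deleting $s$ from the argument of $k$ costs at most $2\varepsilon$. Let $\tau_z$ be the image of $k(z-y/\lambda)\sigma$ under $(x,y)\mapsto(x,z-y/\lambda)$. It is supported on $[0,1]^2$, and $\int\|\tau_z\|\,dz=1$. Apply (13) to $\tau_z$, use (11), and integrate over $z$. We obtain
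$$\bigl|\Phi_\lambda(k\varphi,\sigma)-\mathbb E\,\Phi_\lambda\bigl(k,\phi_{\lambda r}(y)\sigma\bigr)\bigr|\le3\varepsilon.$$

For $\lambda\in[1/T,T]$, replacing $\phi_{\lambda r}$ by $\phi_r$ costs at most $\varepsilon$, by (10). Replacing $k\varphi$ by $k'$ costs at most $5\varepsilon$. Hence
$$\bigl|\Phi_\lambda(k',\sigma)-\mathbb E\,\Phi_\lambda(k,\phi_r\sigma)\bigr|\le9\varepsilon.$$
The random measure $\phi_r\sigma$ does not depend on $\lambda$, and its expected mass is one. By homogeneity, for $\lambda,\lambda'\in[1/T,T]$,
$$|\Phi_\lambda(k',\sigma)-\Phi_{\lambda'}(k',\sigma)|\le18\varepsilon+\Delta_k(\lambda,\lambda')\,\mathbb E\|\phi_r\sigma\|\le\eta+\Delta_k(\lambda,\lambda').$$
Taking the supremum over $\sigma$ proves assertion 3. ∎

## Appendix D. Proof of Theorem IV.1(b)

Let $\kappa$ be the law of $M$, and put $c=\limsup_{t\to\infty}|\hat\kappa(t)|>0$. We first record a version of Wiener's lemma: for every real $f\in L^1$,
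$$\int_1^2\bigl\|(fe^{i\xi\,\cdot})*\kappa_\lambda\bigr\|_1\,d\lambda\longrightarrow0\qquad(\xi\to\infty).\tag{14}$$
By approximation in norm, we may assume that $f$ is bounded and that $f$ and $\kappa$ have compact support. It then suffices to treat the squared $L^2$ norm, which equals
$$\iint e^{-i\xi\lambda(u-u')}\int f(z-\lambda u)f(z-\lambda u')\,dz\ \kappa(du)\kappa(du').$$
For $u\ne u'$, the integral over $\lambda$ tends to zero by the Riemann–Lebesgue lemma. The diagonal is null because $\kappa$ is nonatomic. Dominated convergence gives (14).

Let $(s_j)$ be dense in $[1,2]$. Take $f_0^+=f_0^-\in\mathcal B$, with characteristic function supported in $[-R_0,R_0]$. Define
$$f_j^\pm(y)=f_{j-1}^\pm(y)(1\pm\cos\xi_jy),\qquad R_j=R_{j-1}+\xi_j,$$
where $\xi_j>2R_{j-1}$. These functions are probability densities. Let $X$ be Rademacher, and let $Y_j$ have density $f_j^\pm$ given $X=\pm1$. Put $m_j(\lambda)=\mathrm{MMSE}(X|Y_j+\lambda M)$, so that $m_0\equiv1$.

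By (14), and by (6) applied to $(X+1)/2$, we can choose each $\xi_j$ so that also
$$|\hat\kappa(s_j\xi_j)|>c/2,\qquad\int_1^2|m_j-m_{j-1}|\,d\lambda\le2^{-j}c^2/32.$$

Step $j$ does not change the characteristic functions on $[-R_{j-1},R_{j-1}]$, and $\hat f_j^\pm(\xi_j)=\pm\frac12$. By Lévy's continuity theorem, $(X,Y_j)$ converges in distribution to a pair $(X,Y)$ with $\mathbb E[Xe^{i\xi_jY}]=\frac12$ for all $j$. Take this pair independent of $M$, and let $m_\infty$ be the function (1) for it.

For $Z=Y+s_jM$,
$$\|\mathbb E[X|Z]\|_{L^2}\ge\bigl|\mathbb E[Xe^{i\xi_jZ}]\bigr|>c/4.$$
Thus $m_\infty(s_j)<1-c^2/16$ for every $j$. On the other hand, Theorem II.1 and Fatou's lemma give
$$\int_1^2m_\infty\,d\lambda\ge\limsup_j\int_1^2m_j\,d\lambda\ge1-c^2/32.$$
Hence $m_\infty>1-c^2/16$ on a subset of $[1,2]$ of positive measure. Since $(s_j)$ is dense, every point of this subset is a discontinuity. ∎
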